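\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Forward SDE-Free Diffusion Models -- The Sharp Cost of a Non-Gaussian Base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diffusion model of Khoo, Oster and Peng avoids simulating the forward SDE by re-expanding products of the first $n$ eigenfunctions of the Kolmogorov operator in the first $m$. For a Gaussian base distribution $m=2n$ is exact, and the same rule is used for mean-field bases with polynomial potentials. We determine the ratio $m/n$ that is actually required. For every smooth potential that equals a polynomial of even degree $p$ outside a compact set, it is $2^{p/(p-1)}$, with exact Gaussians as the only exception. Above this ratio the error decays faster than any power of $n$. Below it the error grows exponentially, and we compute the rate. For $p\ge4$, doubling therefore yields an exponentially inaccurate and indefinite Gram matrix up to an explicit cutoff time. An arbitrarily small bump on a Gaussian potential raises the ratio from $2$ to $4$.

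\medskip\noindent\textbf{MSC: 65C20, 65M70, 34E20, 34L10, 34A55}

\noindent\textbf{Keywords:} Diffusion models, Products of eigenfunctions, Dealiasing, Complex WKB method
\end{abstract}

\section{Introduction}

A diffusion model adds noise to samples of an unknown density $\rho_0$, learns the scores of the noisy densities, and uses them to reverse the noise \cite{song}. Khoo, Oster and Peng \cite{kop} carry out the learning step by linear algebra. In one variable, with the temperature absorbed into the potential, their forward process and base distribution are
\[
\mathrm dx_t=-V'(x_t)\dd t+\sqrt2\dd W_t,\qquad \rho_\infty=e^{-V},\qquad \int e^{-V}=1 .
\]
The Kolmogorov operator $\mathcal L=\partial_x^2-V'\partial_x$ has eigenfunctions $f_0,f_1,\dots$, orthonormal in $L^2(\rho_\infty)$. We write $\mathcal Lf_j=-\lambda_jf_j$ with $0=\lambda_0<\lambda_1<\cdots$. Score matching over $f_0,\dots,f_n$ is a linear system. For data $x^{(1)},\dots,x^{(N)}$, its matrix is the Gram matrix of the basis under the diffused empirical measure:
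\begin{equation}\label{eq:A}
A_{jk}(t)=\sum_{l=0}^\infty u_{jkl}\,e^{-\lambda_lt}\,\frac1N\sum_{i=1}^Nf_l(x^{(i)}),
\qquad u_{jkl}=\int f_jf_kf_l\,\rho_\infty\dd x .
\end{equation}
No trajectory has to be simulated, but the series has to be cut. Let $A^{(m)}(t)$ be the matrix obtained by keeping $l\le m$, and let
\[
e(n,m)=\max_{j,k\le n}\Big(\sum_{l>m}u_{jkl}^2\Big)^{1/2}.
\]
This is the largest $L^2(\rho_\infty)$ distance from a product $f_jf_k$ to the span of $f_0,\dots,f_m$.

For Hermite polynomials $e(n,2n)=0$. A main proposal of \cite{kop} is to replace the Gaussian by a maximum-entropy fit to each marginal of the data. Then $V$ is a polynomial, fitted to six moments in their experiments, and the doubling rule is retained \cite[Section 3.2.3]{kop}. This paper asks how large $m$ must be once the base is not Gaussian.

\subsection{Contributions}
Let $V$ be smooth and equal to a polynomial of even degree $p$ outside a compact set. Put
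\[
\kappa_p=2^{p/(p-1)},\qquad\text{so that}\quad \kappa_2=4,\quad\kappa_4\approx2.52,\quad\kappa_6\approx2.30 .
\]
\begin{enumerate}
\item For $p\ge4$, the sharp ratio $m/n$ is $\kappa_p$, whatever the lower-order terms of $V$. Above it $e(n,m)$ decays faster than every power of $n$. At the ratio $2$, and at every other ratio below $\kappa_p$, it grows exponentially (Theorem~\ref{thm:ratio}).
\item For $p=2$, the sharp ratio is $\kappa_2=4$ unless $V$ is exactly quadratic. Thus the exactness of doubling is destroyed by every nonzero smooth compactly supported perturbation of the potential (Theorem~\ref{thm:ratio}).
\item For $p\ge4$, we find the exact exponential size of $A(t)-A^{(m)}(t)$. With doubling, there is a sharp cutoff time of order $n^{-(p-2)/p}$. Before it, the computed Gram matrix has an exponentially large negative eigenvalue for smooth compactly supported $\rho_0$. After it, the matrix is exponentially accurate (Theorem~\ref{thm:matrix}). Any ratio above $\kappa_p$ is accurate at all times, also for the high-dimensional cluster basis.
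\end{enumerate}

\subsection{Related Work}

\textbf{Spectral score estimation:} Shen, Wang, Riabiz and Oates \cite{oism} also use eigenfunction moments to remove the forward simulation, working with Brownian and Ornstein--Uhlenbeck noise. Miyatake \cite{miyatake} obtains minimax rates for an estimator of this kind. Operators with polynomial eigenfunctions, whose product expansions terminate, are studied in \cite{boz}. The choice of $m$ is a dealiasing problem, in the spirit of Orszag's rule for Fourier methods \cite{orszag}.

\textbf{Products of eigenfunctions:} The closest results concern the Laplacian on a compact manifold. Refining \cite{lss}, Wyman \cite{wyman} proved that triple products decay rapidly when the three frequencies violate the triangle inequality. See \cite{wxz} for more factors and \cite{cp,gs} for analytic manifolds. Proposition~\ref{prop:decay} is the counterpart for Kolmogorov operators on the line, and $\kappa_p$ is the ratio at which the frequency doubles. The compact theory does not apply here. Triple products on a compact manifold are polynomially bounded, whereas ours can be exponentially large. The Gaussian case also shows that counting frequencies can give the wrong threshold. We know of no earlier sharp threshold or growth rate for the non-Gaussian operators considered here.

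\textbf{Methods:} Splitting one wave function into two conjugate parts and moving the contour is Landau's method for semiclassical matrix elements \cite[\S51]{ll}. We combine it with classical WKB theory \cite{olver,fedoryuk,sibuya}. Complex asymptotics of single eigenfunctions for polynomial potentials appear in \cite{egs}, and eigenvalue asymptotics for compactly perturbed oscillators in \cite{ps}. The case $p=2$ uses Borg's uniqueness theorem \cite{borg}.

\subsection{Organization}
Section~\ref{sec:idea} explains the choice of contour. Section~\ref{sec:details} estimates the coefficients $u_{jkl}$. Section~\ref{sec:error} contains the two theorems, and Section~\ref{sec:conclusion} concludes. The lower bound for $p=2$ is proved in Appendix~\ref{app}.

\section{Main Idea -- Moving the Triple Product to a Complex Ray}\label{sec:idea}

\begin{assumption}\label{ass}
$V=V_0+b$, where $V_0$ is a real polynomial of even degree $p\ge2$ with positive leading coefficient, and $b\in C_c^\infty((-x_0,x_0))$ is real.
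\end{assumption}

An affine change of $x$ multiplies all eigenvalues by one constant and preserves $|u_{jkl}|$. We may therefore normalize
\[
q=p-1,\qquad w=V_0'/2=x^q+\cdots,\qquad \theta=\frac{\pi}{2q},
\]
with $w=x$ when $p=2$. The functions $\psi_j=f_je^{-V/2}$, taken positive near $+\infty$, satisfy
\[
-\psi_j''+U\psi_j=\lambda_j\psi_j,\qquad U=\tfrac14V'^2-\tfrac12V'',\qquad
u_{jkl}=\int\psi_j\psi_k\psi_l\,e^{V/2}\dd x .
\]
Because of the weight $e^{V/2}$, the integrand is exponentially large on parts of the real line, and the integral is decided by cancellation.

We instead integrate along the ray $x=re^{i\theta}$, on which $x^q$ is purely imaginary. There $f_j$ grows roughly like $\exp G_{\lambda_j}(r)$, where
\[
G_\lambda(r)=\sin\theta\int_0^r\big(\sqrt{s^{2q}+\lambda}-s^q\big)\dd s .
\]
Keeping the part of $\psi_l$ that decays along the ray leaves the exponent $G_{\lambda_j}+G_{\lambda_k}-G_{\lambda_l}$. For $j=k=n$ and $\lambda_l=E\lambda_n$, its derivative is, after rescaling, a positive multiple of
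\[
g_E(y)=2\sqrt{1+y^{2q}}-y^q-\sqrt{E+y^{2q}} .
\]
The function
\[
\big(2\sqrt{1+s^2}-s\big)^2-s^2=\frac{4}{1+s/\sqrt{1+s^2}}
\]
decreases from $4$ to $2$ on $[0,\infty)$, with negative derivative. Hence $g_E<0$ if $E>4$. If $2<E<4$, then $g_E$ changes from positive to negative at a single simple zero $y_*$, which is strictly decreasing in $E$. This zero will be a saddle point. For $\sqrt{\kappa_p}<\kappa<\kappa_p$, put $E=\kappa^{2q/p}\in(2,4)$ and define the continuous, positive function
\begin{equation}\label{eq:Psi}
\Psi_p(\kappa)=\frac{\pi\sin\theta}{2I}\int_0^{y_*}g_E(y)\dd y,
\qquad I=\int_0^1\sqrt{1-y^{2q}}\dd y .
\end{equation}

The two half-lines and complex conjugation produce four saddle points, and we must show that their contributions do not cancel. For $p\ge4$ they depend differently on the index $j$, which separates them. For $p=2$ the left and right rays coincide. Cancellation is then possible, and it will force $V$ to be quadratic.

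\section{Details for Estimating the Expansion Coefficients}\label{sec:details}

Constants $c,C>0$ may depend on $V$ and may change from line to line.

\subsection{Eigenfunctions on the Real Line}
For large $j$, let $x_j^-<x_j^+$ be the two solutions of $U=\lambda_j$, and put $\Theta_j(x)=\int_x^{x_j^+}\sqrt{\lambda_j-U}$. We use the classical asymptotics for two simple turning points \cite{olver,fedoryuk}: locally uniformly in $x$,
\begin{equation}\label{eq:BS}
\Theta_j(x_j^-)=\pi(j+\tfrac12)+o(1),\qquad
\psi_j+\frac{i\psi_j'}{\sqrt{\lambda_j}}=c_je^{i(\Theta_j-\pi/4)}(1+o(1)),
\end{equation}
where $c_j^{-2}=\frac12\int_{x_j^-}^{x_j^+}(1-U/\lambda_j)^{-1/2}$. Since $U\sim x^{2q}$, the first formula gives
\begin{equation}\label{eq:weyl}
\lambda_j^{p/(2q)}\sim\frac{\pi j}{2I},\qquad \lambda_j-\lambda_{j-1}\sim\frac{2q}{p}\,\frac{\lambda_j}{j}.
\end{equation}
In particular $\sqrt{\lambda_j}-\sqrt{\lambda_{j-1}}\to0$. The two half-lines contribute asymptotically equal parts of the $\lambda$-derivative of $\int\sqrt{\lambda-U}$, so $\Theta_j(0)-\Theta_{j-1}(0)\to\pi/2$. Therefore, locally uniformly,
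\begin{equation}\label{eq:local}
\psi_j+\frac{i\psi_j'}{\sqrt{\lambda_j}}=2z_je^{-i\sqrt{\lambda_j}\,x}(1+o(1)),
\qquad |z_j|\asymp j^{-1/(2p)},\qquad z_j/z_{j-1}\to i .
\end{equation}

\subsection{Eigenfunctions on a Ray}
On $[x_0,\infty)$, the function $\psi_j$ agrees with an entire solution of
\begin{equation}\label{eq:ode}
\psi''=(w^2-w'-\lambda)\psi
\end{equation}
with $\lambda=\lambda_j$. In contour integrals, $\psi_j$ denotes this entire solution. The left half-line is handled by applying the same arguments to $V(-x)$, whose eigenfunctions are $(-1)^j\psi_j(-x)$.

For fixed $\lambda$, equation \eqref{eq:ode} has subdominant solutions \cite[Chapter 2]{sibuya} satisfying, uniformly in closed subsectors as $x\to\infty$,
\begin{equation}\label{eq:sectors}
\phi\sim x^{\nu}e^{-V_0/2}\quad\Big(|\arg x|<\frac{3\pi}{2p}\Big),\qquad
\phi^+\sim x^{-q-\nu}e^{V_0/2}\quad\Big(\Big|\arg x-\frac\pi p\Big|<\frac{3\pi}{2p}\Big).
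\end{equation}
Here $\nu=0$ for $p\ge4$, and $\nu=\lambda/2$ for $p=2$. Each $\psi_j$ is a multiple of $\phi$, so $f_j$ grows at most polynomially and $f_jf_k\in L^2(\rho_\infty)$. Both sectors contain $0\le\arg x\le\theta$, and $\phi^+$ decays in the direction $\theta$.

\begin{lemma}\label{lem:ray}
Let $a$ lie in a compact real interval, let $x=a+re^{i\vartheta}$ with $r\ge0$, and let $\lambda\to\infty$, $\vartheta\to\theta$. Put
\[
\sigma=\sqrt{r^{2q}+\lambda},\quad \alpha=\sqrt{1+r^q/\sigma},\quad
\Omega=e^{(V_0(x)-V_0(a))/2},\quad S_\lambda(x)=\int_a^x(w-D),
\]
where $D=\sqrt{w^2-\lambda}$ is the branch close to $i\sigma$. Let $\psi$ solve \eqref{eq:ode} and be real on $\R$, and put $z=\frac12(\psi(a)+i\psi'(a)/\sqrt\lambda)$. There is a unique multiple $\psi^+$ of $\phi^+$ with $\psi=2\re\psi^+$ on $\R$. Uniformly in $a$ and $r$,
\begin{gather}
\psi\,\Omega=z\alpha e^{S_\lambda}\big(1+o(1)+O(e^{-c\sqrt\lambda\,r})\big),\qquad
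\frac{\psi^+}{\Omega}=\frac{\bar z\sqrt\lambda}{\alpha\sigma}\,e^{-S_\lambda}(1+o(1)),\label{eq:wkb}\\
\partial_rS_\lambda=-ie^{i\theta}(\sigma-r^q)(1+o(1)),\qquad
\partial_\lambda\partial_rS_\lambda=-\frac{ie^{i\theta}}{2\sigma}(1+o(1)).\label{eq:phase}
\end{gather}
In particular $\re S_\lambda=(1+o(1))G_\lambda(r)$.
\end{lemma}

\begin{proof}
On the ray $w=ir^q+o(\sigma)$. Hence $D\sim i\sigma$ and $w+D\sim i(r^q+\sigma)$. The identities $w-D=\lambda/(w+D)$ and $\partial_\lambda(w-D)=1/(2D)$ give \eqref{eq:phase}.

Let $Q=w^2-w'-\lambda\sim-\sigma^2$. Then $\re\int\sqrt Q$ decreases along the ray, at rate $(1+o(1))\sigma\sin\theta$, and
\[
\int\big|Q^{-1/4}(Q^{-1/4})''\big|\dd r\le C\int_0^\infty(1+r)^{2q-2}\sigma^{-3}\dd r\longrightarrow0 .
\]
Under these two conditions, the Liouville--Green theorem \cite[Chapter 6, Theorem 11.1]{olver} provides solutions $Q^{-1/4}\exp(\pm\int_a^x\sqrt Q)(1+o(1))$ with logarithmic derivatives $\pm\sqrt Q(1+o(1))$, uniformly on the ray. We have
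\[
\sqrt Q=D-\frac{w'}{2D}+O(|w'|^2\sigma^{-3}),\qquad \frac{w'}D=(\log(w+D))' .
\]
Normalized to equal $1$ at $a$, the two solutions are thus asymptotic to
\[
\alpha\exp\Big(-\int_a^xD\Big)\qquad\text{and}\qquad\frac{\sqrt\lambda}{\alpha\sigma}\exp\Big(\int_a^xD\Big).
\]
Their derivatives at $a$ are $\mp i\sqrt\lambda(1+o(1))$. The second decays, so it is a multiple of $\phi^+$, and it is independent of its complex conjugate on $\R$. Matching Cauchy data at $a$ gives $\psi^+$ and \eqref{eq:wkb}.
\end{proof}

For large $l$, put $F_{jkl}=\psi_j\psi_k\psi_l^+e^{V_0/2}$. Suppose that $p\ge4$ or that $\lambda_l>\lambda_j+\lambda_k$. By \eqref{eq:sectors}, $F_{jkl}=O(|x|^{-1-c})$ in a sector containing $0\le\arg x\le\theta$ in its interior. Cauchy's theorem gives, for $\vartheta$ near $\theta$,
\begin{equation}\label{eq:rotate}
\int_a^\infty\psi_j\psi_k\psi_l\,e^{V_0/2}\dd x=2\re\int_a^{a+\infty e^{i\vartheta}}F_{jkl}\dd x .
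\end{equation}
For every $\varepsilon>0$, all large $l$ and all $j,k$, we also have
\begin{equation}\label{eq:bound}
|F_{jkl}(a+re^{i\theta})|\le\frac{C_\varepsilon\sqrt{\lambda_l}}{(1+r)^q}
\exp\Big((1+\varepsilon)(G_{\lambda_j}+G_{\lambda_k})(r)-(1-\varepsilon)G_{\lambda_l}(r)\Big),
\end{equation}
uniformly for $a\in[x_0,x_0+3]$. For large $j,k$ this follows from Lemma~\ref{lem:ray} and \eqref{eq:local}. Each of the finitely many remaining indices satisfies $|\psi_j\Omega|\le C\exp G_{\lambda_j}$ by \eqref{eq:sectors}.

\subsection{Outside the Triangle Inequality: Rapid Decay}

\begin{proposition}\label{prop:decay}
For all $\eta,K>0$, if $l\ge1$ and $\sqrt{\lambda_l}\ge(1+\eta)(\sqrt{\lambda_j}+\sqrt{\lambda_k})$, then $|u_{jkl}|\le C_{\eta,K}\,l^{-K}$.
\end{proposition}

\begin{proof}
We may assume that $l$ is large. Split the integral using $\chi\in C_c^\infty((-x_0-2,x_0+2))$ with $\chi=1$ on $[-x_0-1,x_0+1]$.

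\emph{The compact part.} For $\varphi\in C_c^\infty$, integration by parts gives
\[
(\xi^2-\lambda_j)\int\varphi\,\psi_je^{-i\xi x}\dd x=\int(\varphi''-2i\xi\varphi'-U\varphi)\,\psi_je^{-i\xi x}\dd x .
\]
By iteration, the Fourier transform of $\varphi\psi_j$ is $O_K\big((1+||\xi|-\sqrt{\lambda_j}|)^{-K}\big)$, uniformly in $j$. The integral $\int\chi e^{V/2}\psi_j\psi_k\psi_l$ is a convolution of three such transforms over $\xi_j+\xi_k+\xi_l=0$. On this plane, at least one $|\xi_i|$ differs from $\sqrt{\lambda_i}$ by $c_\eta\sqrt{\lambda_l}$. So this part decays faster than every power of $l$.

\emph{The tails.} For fixed $r$, $G_\lambda(r)$ is an increasing convex function of $\sqrt\lambda$ that vanishes at $0$. Hence $G_{\lambda_l}\ge(1+\eta)(G_{\lambda_j}+G_{\lambda_k})$. For small $\varepsilon$, the exponent in \eqref{eq:bound} is at most $-cG_{\lambda_l}(r)$. Moreover $G_{\lambda_l}(r)\ge c\sqrt{\lambda_l}\min(r,1)$. When $q=1$ we also have $G_{\lambda_l}(r)\ge c\sqrt{\lambda_l}(1+\log r)$ for $r\ge1$. The holomorphic function $H(x)=\int_x^{x+\infty e^{i\theta}}F_{jkl}$ therefore satisfies
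\[
|H(a+re^{i\theta})|\le C\sqrt{\lambda_l}\,e^{-c\sqrt{\lambda_l}\,r},\qquad a\in[x_0,x_0+3],\quad0\le r\le1 .
\]
By \eqref{eq:rotate}, the right tail equals $-2\re\int_0^\infty\chi'(a)H(a)\dd a$. Extend $\chi'|_{(0,\infty)}$ to a smooth function $\tilde\chi$ supported in a thin complex neighborhood of $[x_0+1,x_0+2]$, with $|\bar\partial\tilde\chi|\le C_K|\im x|^K$. Stokes' formula in the upper half-plane gives
\[
\Big|\int_0^\infty\chi'H\dd a\Big|\le C_K\sqrt{\lambda_l}\int_0^1r^Ke^{-c\sqrt{\lambda_l}\,r}\dd r\le C_K\lambda_l^{-K/2}.
\]
The left tail is treated in the same way, and $K$ is arbitrary.
\end{proof}

\subsection{Inside the Triangle Inequality: Four Saddle Points}

\begin{proposition}\label{prop:saddle}
Let $p\ge4$ and $m/n\to\kappa\in(\sqrt{\kappa_p},\kappa_p)$. There are nonzero constants $\omega_\mu,\zeta_\mu$ with $|\zeta_\mu|<1$, and numbers $J_\mu=J_\mu(n)$, $1\le\mu\le4$, such that
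\[
\mathcal J:=\max_\mu|J_\mu|=e^{n\Psi_p(\kappa)+o(n)}
\]
and, for fixed integers $h,h',s\ge0$,
\begin{equation}\label{eq:four}
u_{n-h,\,n-h',\,m+s}=\sum_{\mu=1}^4J_\mu\,\omega_\mu^{h+h'}\zeta_\mu^s+o(\mathcal J).
\end{equation}
For fixed $h,h'$, the left side is $O(\mathcal Je^{-cs})$ uniformly for $0\le s\le5n-m$. Except for finitely many $\kappa$, the $\omega_\mu$ are distinct and form two nonreal conjugate pairs.
\end{proposition}

\begin{proof}
The interval $[-x_0,x_0]$ contributes $O(1)$. For the right half-line, use \eqref{eq:rotate} with $a=x_0$. Put $R=\lambda_n^{1/(2q)}$ and $\Phi_n=2S_{\lambda_n}-S_{\lambda_m}$. By \eqref{eq:weyl}, $R^p\sim\pi n/(2I)$ and $\lambda_m/\lambda_n\to E$.

Near $Y=y_*e^{i\theta}$, the holomorphic functions $R^{-p}\Phi_n(a+RY)$ converge uniformly. The derivative of the limit at $ye^{i\theta}$ is $-ig_E(y)$, so the limit has a nondegenerate critical point at $y_*e^{i\theta}$. Hence $\Phi_n$ has a critical point $x_n=a+RY_n$ with $Y_n\to y_*e^{i\theta}$. Choose the ray through it, that is, $\vartheta=\arg Y_n$.

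Write $r=Ry$ on this ray. Since $\sqrt{E+y^{2q}}-y^q$ is integrable for $q\ge3$, \eqref{eq:phase} gives
\[
R^{-p}\re\Phi_n\longrightarrow\sin\theta\int_0^yg_E\qquad\text{uniformly on }[0,\infty).
\]
The limit increases up to a nondegenerate maximum at $y_*$ and decreases afterwards. The amplitude in \eqref{eq:wkb} is integrable in $y$. Laplace's method now shows that $J=\int F_{nnm}\dd x$ satisfies
\[
|J|\asymp|z_n|^2|z_m|\,R^{1-p/2}e^{\re\Phi_n(x_n)}=e^{n\Psi_p(\kappa)+o(n)} .
\]
The majorant of $|F_{nnm}|$ given by \eqref{eq:wkb} has integral $O(|J|)$. Its part outside any fixed neighborhood of $y_*$ is $O(|J|e^{-cn})$.

Shifting the indices by fixed amounts changes this majorant by a bounded factor. Near $y_*$, it multiplies the integrand by a uniformly convergent factor. By \eqref{eq:weyl}, \eqref{eq:local} and \eqref{eq:phase}, lowering $j$ or $k$ by one gives, at $y_*$, the limiting factor
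\[
\omega=-i\exp\Big(ie^{i\theta}\,\frac{\pi q}{2pI}\int_0^{y_*}\frac{\mathrm dy}{\sqrt{1+y^{2q}}}\Big).
\]
Raising $l$ by one gives in the same way $\zeta=-i\exp(ie^{i\theta}c')$ with $c'>0$, so $0<|\zeta|<1$. The right half-line therefore contributes $2\re(J\omega^{h+h'}\zeta^s)+o(|J|)$.

The left half-line gives such an expression with the same $\omega$ and $\zeta$, multiplied by $(-1)^{j+k+l}$. This proves \eqref{eq:four}, where $(\omega_\mu,\zeta_\mu)$ runs over $\pm(\omega,\zeta)$ and $\pm(\bar\omega,\bar\zeta)$.

For $m+s\le5n$, formulas \eqref{eq:weyl} and \eqref{eq:phase} show that $\re(S_{\lambda_{m+s}}-S_{\lambda_m})$ is nonnegative on the ray, and at least $cs$ for $y\ge y_*/2$. So the coefficient is $O(\mathcal Je^{-cs}+\mathcal Je^{-cn}+1)$. This is $O(\mathcal Je^{-cs})$ after decreasing $c$.

Finally, $\cos\theta>0$, so the argument of $\omega$ is a bounded, strictly monotone function of $\kappa$. It is a multiple of $\pi/2$ for only finitely many $\kappa$.
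\end{proof}

\section{Error Estimation for the Truncated Expansion}\label{sec:error}

\subsection{The Sharp Oversampling Ratio}

\begin{theorem}\label{thm:ratio}
Let Assumption~\ref{ass} hold, suppose that $V$ is not a quadratic polynomial, and let $m/n\to\kappa$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\kappa>\kappa_p$, then $e(n,m)=O(n^{-K})$ for every $K$.
\item[(b)] If $\sqrt{\kappa_p}<\kappa<\kappa_p$, then
\[
\limsup_{n\to\infty}\frac1n\log e(n,m)=\Psi_p(\kappa)>0 .
\]
For $p\ge4$, the upper limit is a limit.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:weyl}, $\lambda_m/\lambda_n\to\kappa^{2q/p}>4$. Proposition~\ref{prop:decay} applies to all $j,k\le n$ and $l>m$.

(b) The indices $l>5n$ are negligible, as in (a). For $j,k\le n$ and $m<l\le5n$, the exponent in \eqref{eq:bound} is at most
\[
2(1+\varepsilon)G_{\lambda_n}(r)-(1-\varepsilon)G_{\lambda_m}(r).
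\]
Put $r=\lambda_n^{1/(2q)}y$. Since $E>2$, for small $\varepsilon$ the $y$-derivative of this expression is at most $-cny^{-q}$ beyond a fixed value of $y$. Its maximum, divided by $n$, tends to $\Psi_p(\kappa)$ as $n\to\infty$ and then $\varepsilon\to0$. Integrating \eqref{eq:bound} and summing over $l$ gives the upper bound.

Let $p\ge4$, and suppose first that the $\omega_\mu$ are distinct. Take $h'=0$, $s=1$ and $h=0,1,2,3$ in \eqref{eq:four}. The Vandermonde matrix $(\omega_\mu^h)$ is invertible, so one of these four coefficients has modulus at least $c\mathcal J$. This gives the lower bound.

For an exceptional $\kappa$, take a nonexceptional $\kappa'>\kappa$ and $n'=\lfloor\kappa n/\kappa'\rfloor$. Then $e(n,m)\ge e(n',m)$, and we let $\kappa'\downarrow\kappa$. The lower bound for $p=2$ is proved in Appendix~\ref{app}.
\end{proof}

Since $e(n,m)$ decreases in $m$, all ratios $\kappa\le\sqrt{\kappa_p}$ fail as well. The orthogonal projection is the best approximation in $L^2(\rho_\infty)$, so no other choice of expansion coefficients avoids the growth in this norm. For $p\ge4$, doubling falls under (b), with $\Psi_4(2)\approx0.15$ and $\Psi_6(2)\approx0.07$.

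\subsection{Application to the Linear System: Single-variable Distribution}

A large $L^2(\rho_\infty)$ error might conceivably be located far from all data points. The next theorem shows that it reaches the computed matrix at the full exponential rate.

\begin{theorem}\label{thm:matrix}
Let Assumption~\ref{ass} hold with $p\ge4$, and let $m/n\to\kappa\in(\sqrt{\kappa_p},\kappa_p)$. Let the data be i.i.d.\ with density $\rho_0\le C_0\rho_\infty$, and suppose that $\log N=o(n)$. Fix $\tau\ge0$ and put $t=\tau n/\lambda_m$. Then
\[
\frac1n\log\|A(t)-A^{(m)}(t)\|\longrightarrow\Psi_p(\kappa)-\tau\qquad\text{in probability}.
\]
Suppose in addition that $\tau<\Psi_p(\kappa)$, $\rho_0\in C_c^\infty$, $N\to\infty$ and $N\le n^C$. Then, with probability tending to one, $A^{(m)}(t)$ has an eigenvalue below $-e^{n(\Psi_p(\kappa)-\tau-o(1))}$.
\end{theorem}

\begin{proof}
Write $\Delta=A(t)-A^{(m)}(t)=N^{-1}\sum_iT(x^{(i)})$, where
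\[
T_{jk}=\sum_{l>m}u_{jkl}e^{-\lambda_lt}f_l .
\]
Then $\mathbb E|\Delta_{jk}|\le C_0e^{-\tau n}e(n,m)$. Theorem~\ref{thm:ratio} and Markov's inequality give the upper bound.

For the lower bounds we may assume that $\kappa$ is nonexceptional. Otherwise we pass to the principal submatrix with indices at most $n'$, as above. By \eqref{eq:weyl}, $e^{-(\lambda_{m+s}-\lambda_m)t}\to\gamma^s$ with $\gamma=e^{-2q\tau/(p\kappa)}$. Insert \eqref{eq:local} and \eqref{eq:four} into $T$. Propositions~\ref{prop:decay} and~\ref{prop:saddle} justify summing the limits over $s$. Locally uniformly in $x$, for $0\le h,h'\le3$, we obtain
\begin{equation}\label{eq:T}
T_{n-h,n-h'}(x)=\Lambda_n\Big(e^{V(x)/2}\re\big(Z_{h+h'}e^{-i\sqrt{\lambda_m}\,x}\big)+o(1)\Big),
\end{equation}
where
\[
\Lambda_n=2\mathcal J|z_m|e^{-\tau n}=e^{n(\Psi_p(\kappa)-\tau)+o(n)},\qquad
Z_k=\frac{z_m}{|z_m|}\sum_{\mu=1}^4\frac{J_\mu}{\mathcal J}\,\frac{i\gamma\zeta_\mu}{1-i\gamma\zeta_\mu}\,\omega_\mu^k .
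\]
The $Z_k$ are bounded. By the Vandermonde argument, $|Z_k|\ge c$ for some deterministic $k=k(n)\le3$.

By the Riemann--Lebesgue lemma, $(x^{(1)},\sqrt{\lambda_m}\,x^{(1)}\bmod2\pi)$ converges in law to $(x^{(1)},\Theta)$, where $\Theta$ is uniform and independent of $x^{(1)}$. Thus the variables $X_n=T_{n-k,n}(x^{(1)})/\Lambda_n$ are tight, and all their limit laws are atomless. It follows that
\[
\sup_{y\in\R}\mathbb P(|X_n-y|\le1/n)\longrightarrow0 .
\]
Conditioning on the other data points gives $|\Delta_{n-k,n}|\ge\Lambda_n/(nN)$ with probability tending to one. This proves the first claim.

For the second claim, consider the sextic $P(y)=(1+y^2)\prod_\mu(y-\omega_\mu)$, which is positive on $\R$. For small $\delta>0$, the polynomial $P-\delta(1+y^2+y^4+y^6)$ is still positive, hence a sum of squares. So
\[
P(y)=\sum_{h,h'=0}^3\Gamma_{hh'}\,y^{h+h'}
\]
for a positive definite matrix $\Gamma$. Since $P(\omega_\mu)=0$, we have $\sum\Gamma_{hh'}Z_{h+h'}=0$.

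Let $T'$ and $\Delta'$ be the $4\times4$ blocks with indices $n-h,n-h'$. By \eqref{eq:T}, $\tr(\Gamma T')=o(\Lambda_n)$ uniformly on the support of $\rho_0$. Since $\rho_0/\rho_\infty\in C_c^\infty$, the moments $\int f_l\rho_0$ decay faster than every power of $l$. Hence $\mathbb ET'=O(n^{-K}\Lambda_n)$ for every $K$. Chebyshev's inequality gives
\[
\sqrt N\,\tr(\Gamma\Delta')/\Lambda_n\longrightarrow0\qquad\text{in probability}.
\]
On the other hand, $X_n$ is bounded and its variance is bounded below. By the central limit theorem, $\sqrt N\|\Delta'\|/\Lambda_n$ is bounded away from zero in probability. As $\Gamma$ is positive definite, these two facts force the largest eigenvalue of $\Delta'$ to be at least $c\|\Delta'\|$ with probability tending to one. Finally, $A(t)$ is positive semidefinite with $\mathbb E\tr A(t)\le C_0(n+1)$. The claim follows from $A^{(m)}=A-\Delta$.
\end{proof}

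The cutoff time is $n\Psi_p(\kappa)/\lambda_m\asymp n^{-(p-2)/p}$. A negative eigenvalue means that the computed score matching objective is unbounded below, so a solution of the linear system is not a minimizer.

\subsection{Application to the Linear System: Multi-variable Distribution}

Let $\rho_\infty=\prod_{i=1}^de^{-V_i}$ be a mean-field base whose potentials satisfy Assumption~\ref{ass} with degrees $p_i$. Each function in the $2$-cluster basis of \cite{kop} is a product of two one-variable eigenfunctions. An entry of $A(t)$ is thus the sample mean of a product of factors $e^{t\mathcal L_i}(f_jf_k)(x_i)$, over a set $\mathcal I$ of at most four coordinates. Each factor has $L^1(e^{-V_i})$ norm at most $1$, and truncation changes it by at most $e_i(n,m)$ in that norm.

Suppose that the marginals of $\rho_0$ on at most four coordinates are bounded by $C_0$ times those of $\rho_\infty$. Expanding the product gives, for each entry,
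\[
\sup_{t\ge0}\mathbb E\big|A(t)-A^{(m)}(t)\big|\le C_0\Big(\prod_{i\in\mathcal I}\big(1+e_i(n,m)\big)-1\Big).
\]
By Theorem~\ref{thm:ratio}(a), this is $O(n^{-K})$ for every $K$ once $m/n\to\kappa>\max_i\kappa_{p_i}$. The bound involves only the coordinates in $\mathcal I$, and it covers $d=1$. Since $m=O(n)$, the complexity estimates of \cite{kop} are unchanged.

\section{Conclusion}\label{sec:conclusion}

Avoiding the forward SDE with a non-Gaussian base costs an oversampling ratio of $2^{p/(p-1)}$. In particular, $m=3n$ is asymptotically sufficient for every polynomial potential, while $m=2n$ is sufficient only for quadratic ones.

The results are asymptotic, and they concern exact eigenfunctions and the matrix $A(t)$. They make no claim about generated samples. The exponents $n\Psi_p(2)$ are small at the basis size $10$ used in \cite{kop}, so there is no conflict with the experiments reported there.

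Some hypothesis on the tails is necessary. For $\rho_\infty\propto e^{-x^2}(1+2x^2)^{-2}$, the eigenfunctions in \cite{cprs} span the polynomials whose derivative is divisible by $1+2x^2$, and the ratio is again $2$. Non-separable potentials, and temperatures that decrease with $n$, remain open.

\appendix
\section{Proof of Theorem~\ref{thm:ratio} for Gaussian Tails}\label{app}

Now $p=2$ and $U=x^2-1+W$, with $W\in C_c^\infty((-x_0,x_0))$. Put $\nu_j=\lambda_j/2=j+\varepsilon_j$. By \eqref{eq:BS}, $\varepsilon_j\to0$. On $[x_0,\infty)$, the function $\psi_j$ is a positive multiple of the parabolic cylinder function $D_{\nu_j}(\sqrt2x)$. The argument rests on the following lemma, whose proof comes last.

\begin{lemma}\label{lem:rigid}
If $\varepsilon_j=O(e^{-cj})$ for some $c>0$, then $W=0$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ratio}(b) for $p=2$]
Let $l=l(n)$ be the smallest even integer above $m$. Up to an error $O(1)$, we may write $u_{nnl}$ as the sum of the integral \eqref{eq:rotate} with $a=0$ and its left counterpart. Indeed, the amplitude $|z|$ of a real solution changes by a factor $1+o(1)$ across a bounded interval. The ray is now the positive imaginary axis.

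The connection formula \cite[\S12.2]{dlmf}
\[
D_\nu(x)=\frac{\Gamma(\nu+1)}{\sqrt{2\pi}}\Big(e^{i\pi\nu/2}D_{-\nu-1}(ix)+e^{-i\pi\nu/2}D_{-\nu-1}(-ix)\Big)
\]
gives the exact identities
\[
\psi_j(ir)=e^{i\pi\nu_j/2}Y_j(-r)+e^{-i\pi\nu_j/2}Y_j(r),\qquad
\psi_j^+(ir)=e^{-i\pi\nu_j/2}Y_j(r).
\]
Here $Y_j(r)$ is a positive multiple of $D_{-\nu_j-1}(\sqrt2r)$, which is positive and decreasing. By Lemma~\ref{lem:ray}, both $Y_j(0)$ and $Y_j(r)Y_j(-r)$ are uniformly bounded.

Expand $\psi_n(ir)^2$ in \eqref{eq:rotate}. The weight $e^{V_0(ir)/2}$ is a constant times $e^{-r^2/2}$, so the terms containing $Y_n(r)$ contribute $O(1)$. The remaining term has constant phase. Since $l$ is even, the left half-line enters with the same sign, and
\begin{equation}\label{eq:sine}
u_{nnl}=-2\sin\Big(\frac\pi2(2\nu_n-\nu_l)\Big)(K_n+\tilde K_n)+O(1),
\end{equation}
where
\[
K_n=\int_0^\infty Y_n(-r)^2\,Y_l(r)\,e^{V_0(ir)/2}\dd r
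\]
and $\tilde K_n>0$ is its left counterpart. The integrand is positive. Restricting it to $|r-\sqrt{\lambda_n}\,y_*|\le1$ and using Lemma~\ref{lem:ray} gives $K_n\ge e^{n\Psi_2(\kappa)-o(n)}$.

Suppose that $\limsup n^{-1}\log e(n,m)<\Psi_2(\kappa)$. The integer $2n-l$ is even and $\varepsilon_j\to0$, so \eqref{eq:sine} implies
\[
|2\varepsilon_n-\varepsilon_{l(n)}|\le e^{-cn}\qquad\text{for all large }n .
\]
Iterating along $n<l(n)<l(l(n))<\cdots$ gives $|\varepsilon_n|\le e^{-cn}$. By Lemma~\ref{lem:rigid}, $W=0$. Then $e^{-V/2}$ is the ground state of the harmonic oscillator, so $V$ is quadratic, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $T(\lambda)$ be the transfer matrix of $-\psi''+U\psi=\lambda\psi$ from $-x_0$ to $x_0$, acting on $(\psi,\psi')$. Let $T_0^{a\to b}$ denote the transfer matrices for $W=0$, and put
\[
M(\lambda)=T_0^{x_0\to0}\,T\,T_0^{0\to-x_0}.
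\]
The entries of $M$ are entire and $O(e^{C\sqrt{|\lambda|}})$, and $\det M=1$. Variation of constants shows that $M_{11},M_{22}\to1$ as $\lambda\to+\infty$.

By \cite[\S12.2]{dlmf} and the reflection formula, the logarithmic derivative of $D_{\nu_j}(\sqrt2x)$ at $0$ is
\[
\beta_j=2\tan\Big(\frac{\pi\nu_j}2\Big)\frac{\Gamma(1+\nu_j/2)}{\Gamma((1+\nu_j)/2)} .
\]
Since $\lambda_j$ is an eigenvalue, $M(\lambda_j)$ maps $(1,-\beta_j)$ to a multiple of $(1,\beta_j)$. Thus
\[
M_{21}-\beta_j(M_{11}+M_{22})+\beta_j^2M_{12}=0\qquad\text{at }\lambda_j,
\]
which is read as $M_{12}=0$ if $\beta_j=\infty$. By hypothesis, $\beta_j$ is exponentially small for even $j$, and $1/\beta_j$ is exponentially small for odd $j$. So $M_{21}(\lambda_j)$ is exponentially small for even $j$, and $M_{12}(\lambda_j)$ for odd $j$.

This forces both entries to vanish identically. To see it, let $F\not\equiv0$ be entire and $O(e^{C\sqrt{|\lambda|}})$. Then $F$ has $O(\sqrt R)$ zeros in $|\lambda|\le R$, and Hadamard's theorem gives $F(\lambda)=c\lambda^k\prod_i(1-\lambda/\mu_i)$. For either parity of $j$, the interval $[R,2R]$ contains about $R/4$ points $\lambda_j$, with spacing close to $4$. For large $R$, one of them is at distance at least $1$ from every zero of $F$. At this point, each factor with $|\mu_i|\le4R$ has modulus at least $1/(4R)$, and the product of the others has modulus at least $e^{-C\sqrt R}$. Hence $|F(\lambda_j)|\ge e^{-C\sqrt R\log R}$, which is not exponentially small.

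Therefore $M_{12}=M_{21}=0$ and $M_{11}M_{22}=1$. The diagonal entries have no zeros and have order less than one, so they are constant. It follows that $M$ is the identity and $T=T_0^{-x_0\to x_0}$. The potentials $U$ and $x^2-1$ then have the same Dirichlet spectrum and the same Dirichlet--Neumann spectrum on $[-x_0,x_0]$. By Borg's theorem \cite{borg}, these two spectra determine the potential, so $W=0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{song} Song, Y., Sohl-Dickstein, J., Kingma, D.P., Kumar, A., Ermon, S., Poole, B.: Score-based generative modeling through stochastic differential equations. ICLR (2021)
\bibitem{kop} Khoo, Y., Oster, M., Peng, Y.: Optimization-free diffusion model -- a perturbation theory approach. arXiv:2505.23652 (2025)
\bibitem{oism} Shen, Z., Wang, H., Riabiz, M., Oates, C.J.: Operator-informed score matching for Markov diffusion models. arXiv:2406.09084 (2024)
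\bibitem{miyatake} Miyatake, B.: Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205 (2026)
\bibitem{boz} Bakry, D., Orevkov, S., Zani, M.: Orthogonal polynomials and diffusion operators. arXiv:1309.5632 (2013)
\bibitem{orszag} Orszag, S.A.: On the elimination of aliasing in finite-difference schemes by filtering high-wavenumber components. J. Atmos. Sci. \textbf{28}, 1074 (1971)
\bibitem{lss} Lu, J., Sogge, C.D., Steinerberger, S.: Approximating pointwise products of Laplacian eigenfunctions. J. Funct. Anal. \textbf{277}, 3271--3282 (2019)
\bibitem{wyman} Wyman, E.L.: Triangles and triple products of Laplace eigenfunctions. arXiv:2103.03336 (2021)
\bibitem{wxz} Wyman, E.L., Xi, Y., Zhang, Y.: Polygons and multi-product of eigenfunctions. arXiv:2602.04664 (2026)
\bibitem{cp} Charron, P., Pagano, F.: On the concentration of the Fourier coefficients for products of Laplace--Beltrami eigenfunctions on real-analytic manifolds. arXiv:2403.18663 (2024)
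\bibitem{gs} Greilhuber, J., Speciel, R.: Inferring geometric structure from eigenfunction triple products. arXiv:2611.03619 (2026)
\bibitem{ll} Landau, L.D., Lifshitz, E.M.: Quantum Mechanics: Non-Relativistic Theory, 3rd edn. Pergamon (1977)
\bibitem{olver} Olver, F.W.J.: Asymptotics and Special Functions. Academic Press (1974)
\bibitem{fedoryuk} Fedoryuk, M.V.: Asymptotic Analysis: Linear Ordinary Differential Equations. Springer (1993)
\bibitem{sibuya} Sibuya, Y.: Global Theory of a Second Order Linear Ordinary Differential Equation with a Polynomial Coefficient. North-Holland (1975)
\bibitem{egs} Eremenko, A., Gabrielov, A., Shapiro, B.: High energy eigenfunctions of one-dimensional Schr\"odinger operators with polynomial potentials. Comput. Methods Funct. Theory \textbf{8}, 513--529 (2008)
\bibitem{ps} Pushnitski, A., Sorrell, I.: High energy asymptotics and trace formulas for the perturbed harmonic oscillator. Ann. Henri Poincar\'e \textbf{7}, 381--396 (2006)
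\bibitem{borg} Borg, G.: Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe. Acta Math. \textbf{78}, 1--96 (1946)
\bibitem{cprs} Cari\~nena, J.F., Perelomov, A.M., Ra\~nada, M.F., Santander, M.: A quantum exactly solvable nonlinear oscillator related to the isotonic oscillator. J. Phys. A \textbf{41}, 085301 (2008)
\bibitem{dlmf} Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (eds.): NIST Handbook of Mathematical Functions. Cambridge University Press (2010)
\end{thebibliography}

\end{document}
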